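# Optimal Confidence Schedules for Trust-Based Consensus Accumulate an Iterated-Logarithmic Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resilient consensus protocol of Ballotta, Vékássy, Gil, and Yemini, robots filter their neighbors using noisy trust observations and anchor to their initial states with a weight $\lambda_t$. We ask how small the deviation from nominal consensus, summed over $T$ steps, can be made. Suppose that the legitimate robots are strongly connected, initially disagree, and may mistake a malicious neighbor for a legitimate one. We prove that the optimum over all schedules $\lambda_t$ is $K\log^*T+O(1)$, where $\log^*$ is the iterated logarithm and $K$ is the least cost of one adversary-free run. Rare resets attain it, whereas every fixed vanishing schedule pays $\Omega(\log T)$. If legitimate neighbors can also be misjudged, the worst-case order remains $\log^*T$ when each robot adapts its own parameter to its trust observations. Under an additional locality condition, this extends to arbitrary trust-driven averaging weights. In contrast, a rule that also reads the received states has bounded cumulative deviation, provided that no robot starts exactly at the nominal value.

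## I. Introduction

Physical features of wireless signals help a robot tell legitimate neighbors from malicious ones. This evidence is noisy, and a value that is averaged in by mistake stays in the network after its sender has been exposed. Ballotta *et al.* [1] limit the damage by pulling every robot towards its initial state with a weight $\lambda_t$, called the confidence parameter. They find that the decay rate of $\lambda_t$ trades convergence speed for final deviation, and they leave its design open.

A classical criterion that accounts for both effects is the absolute error summed over time. When vehicles agree on a speed, for instance, it bounds their drift from the intended positions. We therefore ask: *how much deviation must the robots accumulate, and which choice of confidence achieves the minimum?*

### A. Related work

Yemini *et al.* [2] show that trust observations classify all neighbors correctly after an almost surely finite time, and they delay averaging by an observation window. Akgün *et al.* [3] extend this approach to dynamic attacks. Papers [1], [4] replace the window with a vanishing $\lambda_t$. These works upper bound the final deviation and, in [1]–[3], the convergence rate.

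Without adversaries, paper [5] bounds the convergence rate under vanishing $\lambda_t$ from both sides, obtains the rate $1/t$ for harmonic decay, and shows that robot-dependent parameters can bias the limit. Paper [6] identifies the dynamics with distributed gradient descent. We know of no previous lower bound under attack that holds for all schedules or for adaptive rules.

Exact recovery of the nominal value is known for other algorithms. It has been obtained with diminishing gradient steps [7], with running sums that subtract past contributions [8], and with gradient tracking [9]. The last two use auxiliary variables and signed corrections, so our lower bounds do not apply to them. We study protocols in which a robot transmits only its state and updates it by a convex combination.

We borrow several ideas. Periodic restarts are used in gossip aggregation [10], and reset waves in self-stabilization [11]. Our change of measure follows Lai and Robbins [12], in the data-processing form of [13]. Iterated logarithms also arise in learning with few adaptive rounds [14].

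### B. Contribution

The table summarizes our results for the weights of [1], under the assumptions of Sections II and III and an initial disagreement.

| Choice of confidence | Cumulative deviation | Result |
|---|---|---|
| Fixed summable schedule (window, exponential decay) | $\Theta(T)$ | Proposition 3 |
| Best fixed vanishing schedule | $\Theta(\log T)$ | Proposition 3 |
| Best schedule | $K\log^*T+O(1)$ | Theorem 1 |
| Best local rule driven by trust observations, if legitimate links can be misjudged | $\Theta(\log^*T)$ for the worst initial state | Corollary 1 |
| A local rule that also reads states, if no robot starts at the nominal value | $O(1)$ | Theorem 3 |

The constant $K$ depends only on the legitimate network and its initial state. The number of adversaries and the quality of trust observations affect only the additive term.

The last two rows concern a question raised in [1]: whether confidence can be tuned locally while trust stays decoupled from data. They show that, within this protocol, decoupling has an unbounded but very slowly growing price. Theorem 2 extends the lower bound to arbitrary classifiers and averaging weights, when some robot does not observe a potential adversary.

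*Organization.* Section II gives the model and Section III the protocols. Section IV contains the results, which Section V evaluates on a platoon. Sections VI and VII discuss limitations and conclude. Longer proofs are in the appendices.

## II. System Setup and Objective

*Multi-robot system.* Robots in a finite set $\mathcal V$ communicate over a fixed directed graph. Robot $i$ has in-neighbors $\mathcal N_i\not\ni i$ and a scalar state $x_t^i$. The largest in-degree is $d_{\rm M}$. The norm $\|\cdot\|$ is the maximum norm or the induced matrix norm.

*Attack model.* The set $\mathcal V$ is split into $L$ legitimate robots $\mathcal L$ and malicious robots $\mathcal M$. The vector $x_t\in\mathbb R^{\mathcal L}$ stacks the legitimate states, with $\|x_0\|\le\eta$. An *attack* is any choice of malicious messages in $[-\eta,\eta]$. At each time $t\ge0$, robot $i$ obtains a trust observation $\alpha_{ij}(t)\in[0,1]$ about each $j\in\mathcal N_i$, which the attack cannot alter.

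**Assumption 1** (Informative trust). Observations are independent across links and times. They have law $P$ if the sender is legitimate and law $Q$ otherwise. The means of $P$ and $Q$ are $\frac12+E_{\mathcal L}$ and $\frac12+E_{\mathcal M}$, with $E_{\mathcal L}>0>E_{\mathcal M}$.

*Consensus task.* Let $W$ be the stochastic matrix whose $i$th row is uniform on $(\mathcal N_i\cap\mathcal L)\cup\{i\}$.

**Assumption 2** (Connectivity). The graph induced by $\mathcal L$ is strongly connected.

Assumptions 1 and 2 hold throughout. The matrix $W$ is then primitive, has a stochastic Perron vector $v>0$, and satisfies $\Gamma\doteq\sum_{s\ge0}\|W^s-\mathbf 1v^\top\|<\infty$. The nominal value is $x^*\doteq v^\top x_0$ and the deviation is $e_t\doteq x_t-x^*\mathbf 1$. We aim to minimize the *cumulative deviation*

$$
R_T(x_0)\doteq\sup_{\text{attacks}}\ \sum_{t=0}^{T-1}\mathbb E\|e_t\|,\qquad \bar R_T\doteq\sup_{\|x_0\|\le\eta}R_T(x_0).
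$$

Let $r_0=0$ and $r_{n+1}=2^{r_n}$. The iterated logarithm is $\log^*T\doteq\min\{n\ge0:r_{n+1}\ge T\}$. It satisfies $\log^*(2^x)\le\log^*x+1$.

The letters $C,c$ denote positive constants that may change between lines. They may depend on the graph, $\mathcal L$, $P$, $Q$, $\eta$, and $x_0$, but never on time or on the protocol's coefficients. The same holds for the threshold implied by "large $t$".

## III. Resilient Consensus Protocols

We consider the update of [1], allowing robot-dependent confidence:

$$
x_{t+1}^i=\lambda_t^ix_0^i+(1-\lambda_t^i)\sum_{j\in\mathcal N_i\cup\{i\}}w_{ij}(t)x_t^j. \tag{RES}
$$

Here $\lambda_t^i\in[0,1]$, and the weights are nonnegative and sum to one. In particular, $\|e_t\|\le2\eta$.

### A. The Communication Weights

Define the aggregate trust and the trusted neighborhood by

$$
\beta_{ij}(t)\doteq\sum_{s=0}^t\big(\alpha_{ij}(s)-\tfrac12\big),\qquad \mathcal N_i(t)\doteq\{j\in\mathcal N_i:\beta_{ij}(t)\ge0\}.
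$$

The *standard weights*, used in [1], are uniform on $\mathcal N_i(t)\cup\{i\}$. Let $T_{\rm f}$ be the first time from which $\mathcal N_i(t)=\mathcal N_i\cap\mathcal L$ holds forever for all $i\in\mathcal L$. As in [2], [7], Hoeffding's inequality and a union bound give

$$
\mathbb P[T_{\rm f}>t]\le C\exp(-ct). \tag{1}
$$

Our lower bounds for schedules need attacks to be possible.

**Assumption 3** (Fallible detection). Some legitimate robot has a malicious in-neighbor, and $Q([\frac12,1])>0$.

### B. The Confidence Parameter

**Definition 1** (Schedules and decoupled rules). A *schedule* uses the standard weights and a deterministic sequence $\lambda_t^i=\lambda_t$ common to all robots. In a *decoupled rule*, the coefficients $\lambda_t^i$ and $w_{ij}(t)$ of each $i\in\mathcal V$ are arbitrary measurable functions of its own observations up to time $t$ and of a shared random seed, independent of all observations.

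Every schedule is a decoupled rule. For a *profile* $\mu\in[0,1]^{\{0,1,\dots\}}$, the adversary-free deviation and its cost are

$$
z_0=e_0,\qquad z_{s+1}=\mu_se_0+(1-\mu_s)Wz_s,\qquad \mathcal C(\mu)\doteq\sum_{s\ge0}\|z_s\|. \tag{2}
$$

Set

$$
K\doteq\inf_\mu\mathcal C(\mu),\qquad K_0\doteq\mathcal C(0)=\sum_{s\ge0}\|W^se_0\|,
$$

so that $\|e_0\|\le K\le K_0\le\Gamma\|e_0\|$.

**Definition 2** (Tower schedule). Let $\tau_n\doteq r_n^2$, that is, $0,1,4,16,256,2^{32},\dots$ Given profiles $\mu^{(n)}$, set $\lambda_t=\mu^{(n)}_{t-\tau_n}$ for $\tau_n\le t<\tau_{n+1}-1$, and $\lambda_{\tau_{n+1}-1}=1$. The *plain* tower schedule has all $\mu^{(n)}=0$.

The plain schedule runs ordinary trust-filtered averaging and returns to $x_0$ at the times $\tau_n$. It requires no knowledge of the network, the trust statistics, or the horizon.

## IV. Analysis

Under a decoupled rule, (RES) is linear in the initial state and the attack. We can thus compare several trajectories driven by the same coefficients. Two are used repeatedly.

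- In the *neutral attack*, all malicious robots always send $x^*$.
- The *contamination* $g_t\in[0,1]^{\mathcal L}$ is the trajectory that starts from zero when all robots outside $\mathcal L$ always send $1$.

**Lemma 1** (Anchoring causes deviation). Under the neutral attack, $\lambda_s^i|e_0^i|\le\|e_s\|+\|e_{s+1}\|$ for all $i\in\mathcal L$ and $s\ge0$.

*Proof.* The difference $e_{s+1}^i-\lambda_s^ie_0^i$ equals $1-\lambda_s^i$ times a convex combination of zero and entries of $e_s$. ∎

Our lower bounds show that a fixed cost is paid between times $t$ and $f(t)\doteq2^{t^3}$. The next lemma adds up these costs.

**Lemma 2** (Counting blocks). Let $\rho_s\ge0$, $\kappa\ge0$, and let $t_0\ge2$ be an integer. Suppose that $\sum_{s=t}^{f(t)-1}\rho_s\ge\kappa-Ct^{-1/4}$ for every integer $t\ge t_0$ with $f(t)\le T$. Then

$$
\sum_{s<T}\rho_s\ge\kappa(\log^*T-\log^*t_0-4)-2C.
$$

*Proof.* Let $t_{n+1}=f(t_n)$. We have $4t_{n+1}^3\le2^{4t_n^3}$ and $4t_0^3\le2^{2^{2^{t_0}}}$, so $\log^*t_n\le\log^*t_0+n+3$. The least $n$ with $t_{n+1}>T$ therefore satisfies $n\ge\log^*T-\log^*t_0-4$. Sum over the $n$ disjoint blocks $[t_j,t_{j+1})$ with $j<n$. Since $t_j\ge16^j$, the error terms total at most $2C$. ∎

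### A. Optimal Schedules

**Proposition 1** (Upper bound). The plain tower schedule has $R_T(x_0)\le K_0\log^*T+C$ for all $T$, and $\bar R_T=O(\log^*T)$. A tower schedule with $\mathcal C(\mu^{(n)})\le K+2^{-n}$ has $R_T(x_0)\le K\log^*T+C$ for all $T$.

*Proof.* We always have $x_{\tau_n}=x_0$. If $T_{\rm f}\le\tau_n$, the deviation on $[\tau_n,\tau_{n+1})$ follows (2), whatever the attack. Hence

$$
R_T(x_0)\le\sum_{n:\tau_n<T}\mathcal C(\mu^{(n)})+2\eta\sum_{n\ge0}\tau_{n+1}\mathbb P[T_{\rm f}>\tau_n].
$$

The first sum has at most $\log^*T+1$ terms. The second converges by (1), because $\tau_{n+1}=4^{\sqrt{\tau_n}}$. The bound on $\bar R_T$ follows from $K_0\le2\eta\Gamma$. ∎

**Proposition 2** (Lower bound). Let Assumption 3 hold and $e_0\ne0$. Every schedule satisfies $R_T(x_0)\ge K\log^*T-C$ for all $T$.

*Proof.* See Appendix A. ∎

The two propositions give our first main result.

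**Theorem 1** (Optimal cumulative deviation). Under Assumptions 1–3, for every $x_0$ that is not a consensus,

$$
\inf_{\text{schedules}}R_T(x_0)=K\log^*T+O(1).
$$

A single schedule attains this value for all $T$, so knowledge of the horizon saves at most a constant.

The mechanism is as follows. With probability exponentially small in $t$, the network is still being contaminated at time $t$. This rare event becomes expensive after exponentially many further steps, so the contamination must be erased before then. Erasing enough of it at bounded cost requires an almost complete reset, after which the robots pay for a whole new transient.

Schedules that vanish, as required in [1], cannot make such resets at late times.

**Proposition 3** (Vanishing schedules). Let Assumption 3 hold and $e_0\neq0$, and fix a schedule.

1. If $\sum_t\lambda_t<\infty$, then $R_T(x_0)=\Theta(T)$.
2. If $\lambda_t\to0$, then $\liminf_T R_T(x_0)/\log_2T\ge\|e_0\|/4$.
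3. If $\lambda_t=1/(t+2)$, then $R_T(x_0)=O(\log T)$.

*Proof.* See Appendix A. ∎

### B. Rules Driven by Local Trust Observations

A tower schedule resets even when nothing has gone wrong. One might hope to avoid this by anchoring only after a mistake is noticed. The obstacle is that the robot that notices the mistake need not be the one whose initial value must be restored.

Call a rule *$(B,T)$-accurate for $\mathcal L$* if $\bar R_u\le B\sqrt u$ for all $u\le T$ when the legitimate set is $\mathcal L$. This excludes rules tailored to one initial state. By Proposition 1, there is a $B$ for which the plain tower schedule is $(B,T)$-accurate for all $T$ and all strongly connected legitimate sets.

**Theorem 2** (Lower bound for decoupled rules). Let $e_0\ne0$ and $B\ge2$. A decoupled rule that is $(B,T)$-accurate for $\mathcal L$ satisfies

$$
R_T(x_0)\ge\kappa(\log^*T-\log^*B)-C,
$$

with $C$ independent of $B$, $T$, and the rule, in each of the following cases.

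**(a)** *Standard weights, any network.* The rule uses the standard weights and $P([0,\frac12))>0$. Here $\kappa=\frac12\|e_0\|$.

**(b)** *Arbitrary weights.* The Kullback–Leibler divergence $D(P\|Q)$ is finite. For some $m\in\mathcal M$, the set $\mathcal L\cup\{m\}$ induces a strongly connected graph, and the rule is also $(B,T)$-accurate for $\mathcal L\cup\{m\}$. Here

$$
\kappa=\frac12\sum_{k\in\mathcal L:\ m\notin\mathcal N_k}v_k|e_0^k|.
$$

*Proof.* See Appendix B. ∎

Case (a) applies even when there are no malicious robots, because a robot's own observations do not reveal whether others have listened to it. In case (b), the second accuracy requirement says that the rule does not know in advance that $m$ is malicious.

**Corollary 1** (Minimax order). If $L\ge2$ and $P([0,\frac12))>0$, the infimum of $\bar R_T$ over decoupled rules with standard weights is $\Theta(\log^*T)$.

*Proof.* Every rule is $(B,T)$-accurate with $B=\max\{2,\bar R_T\}$. For a fixed nonconsensus $x_0$, Theorem 2(a) gives $B+\kappa\log^*B\ge\kappa\log^*T-C$. The upper bound is Proposition 1. ∎

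### C. Rules That Also Read the States

Theorem 2 fails without decoupling, because a return to the initial state can itself serve as an alarm. The following *alarm rule* implements a reset wave [11] within (RES), with no additional messages.

Use the standard weights and $\lambda_0^i=1$. Each robot stores the first message $x_0^j$ of each neighbor. Epoch $n\ge1$ consists of the times $n^2,\dots,n^2+2n$, and its *listening phase* consists of $n^2,\dots,n^2+n$. During this phase, robot $i$ sets $\lambda_t^i=1$ if either condition below holds. In all other cases it sets $\lambda_t^i=0$.

- **(A1)** $|x_t^j-x_0^j|\le1/n$ for some $j\in\mathcal N_i(t)\cup\{i\}$.
- **(A2)** $t=n^2$ with $n\ge2$, and either $\mathcal N_i(s)\ne\mathcal N_i(s-1)$ for some $s\in((n-1)^2,n^2]$, or $\lambda^i$ switched from $0$ to $1$ at the last step of the previous listening phase.

**Theorem 3** (Bounded cumulative deviation). Suppose that $x_0^i\ne x^*$ for all $i\in\mathcal L$. Under the alarm rule there is a time $\tau\le\max\{(\sqrt{T_{\rm f}}+2)^2,C\}$ such that, almost surely and for every attack,

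$$
\|e_t\|\le\|W^{t-\tau}e_0\|\qquad\text{for all }t\ge\tau.
$$

Consequently $\sup_TR_T(x_0)\le2\eta\,\mathbb E\tau+K_0<\infty$.

*Proof.* See Appendix C. ∎

## V. Example

We compute $K$ for a scenario modelled on the merging platoons of [1]. The legitimate vehicles form a bidirectional path with $2\ell\ge4$ nodes. The first $\ell$ start at $x^*+\Delta$ and the others at $x^*-\Delta$, with $\Delta>0$. Malicious vehicles are attached arbitrarily, with at least one link into the path. The laws $P=\mathrm{Beta}(1.5,1)$ and $Q=\mathrm{Beta}(0.75,1)$ used in [1] meet all our conditions on trust.

The matrix $W$ preserves antisymmetric nonincreasing vectors. Hence $[W^se_0]_1=\|W^se_0\|$, and this quantity is nonincreasing in $s$. Every $z_s$ in (2) is a convex combination of the vectors $W^re_0$ with $r\le s$, so $\|z_s\|\ge[z_s]_1\ge\|W^se_0\|$. It follows that $K=K_0=u_1$, where $u\doteq\sum_sW^se_0$.

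The equation $(I-W)u=e_0$ gives $u_i-u_{i+1}=(3i-1)\Delta$ for $i\le\ell$, and antisymmetry gives $u_{\ell+1}=-u_\ell$. Therefore

$$
\inf_{\text{schedules}}R_T(x_0)=\frac{3\ell^2-2\ell+1}{2}\,\Delta\,\log^*T+O(1),
$$

and the plain tower schedule is optimal up to the additive constant.

## VI. Current Limitations and Outlook

Our results describe growth in $T$. With weak trust observations the additive constants can be very large, and we do not claim that the particular times $\tau_n$ are best at practical horizons. A tower schedule also does not converge, since it returns to $x_0$ infinitely often. When convergence is required, the harmonic schedule or the alarm rule is the appropriate choice.

For decoupled rules we determine the order but not the optimal constant. The bound in Theorem 2(b) is empty if every legitimate robot observes $m$. Theorem 3 excludes initial states on $L$ hyperplanes, and our bound is not uniform near them.

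## VII. Conclusions

Measured by cumulative deviation, the speed–deviation tradeoff of confidence schedules has the value $K\log^*T+O(1)$, and rare resets achieve it. Under the conditions of Theorem 2, local adaptation to trust observations cannot improve this order. For almost every initial state, letting confidence respond to the received states removes the growth.

## Appendix A. Proofs of Propositions 2 and 3

Fix a schedule and let $\pi_t^u\doteq\prod_{s=t}^u(1-\lambda_s)$. Here $e_s$ denotes the deviation under the neutral attack. Since $v>0$ and $x_0$ is not a consensus, $h\doteq\eta-|x^*|>0$. The constant attacks $x^*\pm h$ produce the deviations $e_s\pm hg_s$. Define

$$
\rho_s\doteq\tfrac12\mathbb E\big[\|e_s+hg_s\|+\|e_s-hg_s\|\big].
$$

The definition of $R_T$ and the triangle inequality give

$$
R_T(x_0)\ge\sum_{s<T}\rho_s,\qquad\rho_s\ge\mathbb E\|e_s\|,\qquad\rho_s\ge h\,\mathbb E\|g_s\|. \tag{A.1}
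$$

*Contamination persists.* We claim that, for some $\theta\in(0,1)$ independent of the schedule,

$$
\rho_u\ge h\,\theta^{t+L}\pi_t^{u-1}\qquad\text{for all }t\ge0,\ u\ge t+L. \tag{A.2}
$$

Let $q>0$ be the probability that all observations made by legitimate robots in one step are at least $\frac12$. With probability $q^{t+L}$ this happens at all times before $t+L$. At those times, every link and self-loop of a legitimate robot then has weight at least $1/(d_{\rm M}+1)$.

Each $i\in\mathcal L$ is reached from a malicious robot by a walk of length exactly $L$ whose other vertices are legitimate, with self-loops allowed. On the above event, therefore,

$$
\min_ig_{t+L}^i\ge(d_{\rm M}+1)^{-L}\pi_t^{t+L-1}.
$$

Since $g_s\le\mathbf 1$, we always have $\min_ig_{s+1}^i\ge(1-\lambda_s)\min_ig_s^i$. This proves (A.2) with $\theta=q/(d_{\rm M}+1)$.

*A truncated transient costs almost $K$.* For every profile and every $n\ge1$,

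$$
\sum_{j<n}\|z_j\|\ge K-\Gamma K/n. \tag{A.3}
$$

Indeed, if the sum is below $K$, then $\|z_j\|<K/n$ for some $j<n$. Replace the profile by zero from index $j$ on. Because $v^\top z_j=0$, the new profile costs at most $\sum_{i<j}\|z_i\|+\Gamma\|z_j\|$. Its cost is at least $K$, which gives (A.3).

*Proof of Proposition 2.* By (A.1) and Lemma 2, it suffices to prove that, for large $t$,

$$
\Sigma\doteq\sum_{s=t}^{f(t)-1}\rho_s\ge K-Ct^{-1/2}.
$$

We may assume $\Sigma<K$. Put $u=2^{t^2}$. Lemma 1 and (A.2) respectively give

$$
\sum_{s=t}^{u-1}\lambda_s\le\frac{2K}{\|e_0\|},\qquad 
\pi_t^{u-1}\le\frac{K}{h\theta^{t+L}(u-t-L)}\le2^{-t^2/2}.
$$

Suppose that $\lambda_s\le1-1/t$ throughout $[t,u)$. Then $1-\lambda_s\ge\exp(-\lambda_s/(1-\lambda_s))\ge\exp(-t\lambda_s)$, so $\pi_t^{u-1}\ge\exp(-2Kt/\|e_0\|)$. This is a contradiction for large $t$. Hence $\lambda_s>1-1/t$ for some $s\in[t,u)$, and so $\|e_{s+1}-e_0\|\le2\eta/t$.

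Let $z$ solve (2) with $\mu_j=\lambda_{s+1+j}$. On the event $\{T_{\rm f}\le t\}$, the difference $e_{s+1+j}-z_j$ is multiplied at each step by $(1-\mu_j)W$, so its norm stays at most $2\eta/t$. Take $n=\lceil\sqrt t\rceil$, for which $s+n<f(t)$. By (A.1), (A.3), and (1),

$$
\Sigma\ge\mathbb P[T_{\rm f}\le t]\Big(K-\frac{\Gamma K}{n}-\frac{2\eta n}{t}\Big)\ge K-Ct^{-1/2}.\qquad∎
$$

*Proof of Proposition 3.* If $\lambda_s\to0$, fix $t$ such that $\lambda_s\le\frac12$ for $s\ge t$. Then $1-\lambda_s\ge4^{-\lambda_s}$ for such $s$. With $\Lambda\doteq\sum_{s=t}^{T-2}\lambda_s$, inequalities (A.1) and (A.2) give

$$
R_T(x_0)\ge h\theta^{t+L}(T-t-L)\,4^{-\Lambda}.
$$

Claim 1 follows because $\Lambda$ is then bounded and $R_T\le2\eta T$. Lemma 1 gives $\Lambda\le2R_T/\|e_0\|$, so $\log_2R_T+4R_T/\|e_0\|\ge\log_2T-O(1)$. This proves claim 2.

For claim 3, under any attack $y_t\doteq(t+1)e_t$ satisfies $y_{t+1}=e_0+Wy_t$ for $t\ge T_{\rm f}$. Thus $\|y_t\|\le2\eta(T_{\rm f}+1)+K_0$ for all $t$, and (1) yields $\mathbb E\|e_t\|\le C/(t+1)$. ∎

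## Appendix B. Proof of Theorem 2

Fix a large integer $t\ge B^4$ with $f(t)\le T$. We prove that, under the neutral attack,

$$
\sum_{s=t}^{f(t)-1}\mathbb E\|e_s\|\ge\kappa-Ct^{-1/4}. \tag{B.1}
$$

The theorem then follows from Lemma 2, since $\log^*\lceil B^4\rceil\le\log^*B+3$.

### Common change of measure

In each case we will choose a nonempty set $S\subseteq\mathcal L$ and a constant $H\ge0$. Let $y_k=|e_0^k|$ for $k\in S$ and $y_k=0$ otherwise. Let $\psi_s$ be the trajectory that starts from $y$ when all malicious robots send $-H$. Define

$$
J_s\doteq\max_{k\in S}\lambda_s^k|e_0^k|.
$$

After division by $\max\{2,H/\eta\}$, the initial state and attack defining $\psi$ are admissible. Let $U=2^{t^2}$, so that $2U\le f(t)\le T$. Accuracy at horizon $2U$ gives a deterministic time $b\in[U,2U)$ with $\mathbb E\|\psi_b-(v^\top y)\mathbf 1\|\le CB/\sqrt U$. By Markov's inequality and $B\le t^{1/4}$, the event

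$$
\mathcal B\doteq\{\|\psi_b-(v^\top y)\mathbf 1\|>1/t\}
$$

has $\mathbb P[\mathcal B]\le2^{-t^2/4}$.

We will construct another law $\tilde{\mathbb P}$ for the seed and the observations of $\mathcal L$, and an event $\mathcal G$, with these properties:

1. $D(\tilde{\mathbb P}\|\mathbb P)\le Ct$.
2. The seed and the observations made by $S$ have the same joint law under $\tilde{\mathbb P}$ and $\mathbb P$.
3. $\tilde{\mathbb P}[\mathcal G]\ge1-Ct^{-1/4}$, and $\sum_{s=t}^{b-1}J_s\ge2\kappa-C/t$ on $\mathcal G\setminus\mathcal B$.

These imply (B.1). The data-processing inequality gives

$$
D(\tilde{\mathbb P}\|\mathbb P)\ge\tilde{\mathbb P}[\mathcal B]\ln\frac1{\mathbb P[\mathcal B]}-\ln2,
$$

so $\tilde{\mathbb P}[\mathcal B]\le C/t$ by property 1. Property 3 then yields $\tilde{\mathbb E}\sum_{s=t}^{b-1}J_s\ge2\kappa-Ct^{-1/4}$. Because the rule is decoupled, property 2 makes this expectation the same under $\mathbb P$. Finally, Lemma 1 gives $J_s\le\|e_s\|+\|e_{s+1}\|$, and $b<f(t)$.

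### Case (a): a robot goes unheard

Choose $k$ with $|e_0^k|=\|e_0\|$, and take $S=\{k\}$ and $H=0$.

Consider the aggregate trust $\beta$ on one legitimate link, and let $\sigma=\min\{s:\beta(s)\ge0\}$. Put $p=P([0,\frac12))$. With probability $p^{2t}$ the first $2t$ observations are below $\frac12$, in which case $\sigma\ge2t$ and $\beta(2t-1)\ge-t$. For large $t$, Chebyshev's inequality shows that the next $\lceil2t/E_{\mathcal L}\rceil$ increments sum to at least $t$ with probability at least $\frac12$. Hence some deterministic $a\in[2t,Ct]$ satisfies $\mathbb P[\sigma=a]\ge p^{2t}/(Ct)$. For large $t$, we have $a<b$.

A random walk with positive mean has a positive probability of never going below its starting point. Since links are independent, the event

$$
F\doteq\{\text{each legitimate out-neighbor of $k$ trusts $k$ exactly at the times }s\ge a\}
$$

therefore has probability at least $\exp(-Ct)$. Set $\tilde{\mathbb P}=\mathbb P[\,\cdot\mid F]$. Property 1 holds because the divergence equals $-\ln\mathbb P[F]$. Property 2 holds because $F$ involves only observations made by robots other than $k$.

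Let $\mathcal G$ be the event that all links whose sender is not $k$ are correctly classified from time $t$ on. It is independent of $F$, so (1) gives $\tilde{\mathbb P}[\mathcal G]\ge1-C\exp(-ct)$.

On $F\cap\mathcal G$ we have $\psi_s^i=0$ for $i\ne k$ and $s\le a$. From time $t$ on, robot $k$ trusts at least one neighbor, so its self-weight is at most $\frac12$. Consequently

$$
\psi_{s+1}^k\le J_s+\tfrac12\psi_s^k\qquad(t\le s<a).
$$

For $s\ge a$ all weights are nominal. As $\psi_s\ge0$, this gives $v^\top\psi_{s+1}\le v^\top\psi_s+v_kJ_s$. Combining the two recursions,

$$
v^\top\psi_b\le v_k\Big(2^{-t}\|e_0\|+\sum_{s=t}^{b-1}J_s\Big).
$$

Outside $\mathcal B$, the left side is at least $v_k\|e_0\|-1/t$. This proves property 3 with $2\kappa=\|e_0\|$.

### Case (b): an adversary is trusted out of sight

Take $S=\{k\in\mathcal L:m\notin\mathcal N_k\}$, which we may assume nonempty. Then $v^\top y=2\kappa$. Let $\nu>0$ be the Perron weight of $m$ for the legitimate set $\mathcal L'=\mathcal L\cup\{m\}$, and take $H=4\eta/\nu$.

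Let $\mathbb P'$ be the law when $\mathcal L'$ is legitimate. In that system, consider the trajectory $x'$ that starts from $\eta$ at $m$ and from zero on $\mathcal L$, with all remaining robots sending zero. Its nominal value is $\eta\nu$. Accuracy for $\mathcal L'$ at horizon $2t$ gives a deterministic $a\in[t,2t)$ with

$$
\mathbb E'\|x'_a-\eta\nu\mathbf 1\|\le B\sqrt{2/t}\le\sqrt2\,t^{-1/4}.
$$

The state of $m$ never exceeds $\eta$, so induction gives $[x'_s]_i\le\eta g_s^i$ for all $i\in\mathcal L$. By Markov's inequality, the event

$$
\mathcal G\doteq\Big\{\min_{i\in\mathcal L}g_a^i\ge\nu/2\Big\}
$$

has $\mathbb P'[\mathcal G]\ge1-Ct^{-1/4}$.

Obtain $\tilde{\mathbb P}$ from $\mathbb P$ by drawing the observations about $m$ at times $s<a$ from $P$ instead of $Q$. Its divergence from $\mathbb P$ is at most $2tL\,D(P\|Q)$, and no observation made by $S$ is affected. Thus properties 1 and 2 hold. The event $\mathcal G$ depends only on the seed and the observations made by $\mathcal L$ before time $a$, so $\tilde{\mathbb P}[\mathcal G]=\mathbb P'[\mathcal G]$.

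By linearity, on $\mathcal G$ we have $\psi_a^i\le2\eta-Hg_a^i\le0$ for all $i\in\mathcal L$. Let $\phi_s\doteq\max\{0,\max_i\psi_s^i\}$. Every update is a convex combination, so $\phi_{s+1}\le\phi_s+J_s$. On $\mathcal G\setminus\mathcal B$ we have $\phi_a=0$ and $\phi_b\ge2\kappa-1/t$, which proves property 3. ∎

## Appendix C. Proof of Theorem 3

Call epoch $n$ *flagged* if some legitimate robot satisfies (A2) at time $n^2$. Call it *clean* if $e_{n^2}=W^se_0$ for some $s\ge n-1$. Define

$$
n_0\doteq\min\{n\ge1:n^2\ge T_{\rm f}\},\qquad b_n\doteq n^2+n,\qquad A_t\doteq\{i\in\mathcal L:\lambda_t^i=1\}.
$$

*Alarms spread.* Let $n\ge n_0$ and $n^2\le t<b_n$. If $j\in A_t$, then $x_{t+1}^j=x_0^j$. By (A1), robot $j$ and its legitimate out-neighbors belong to $A_{t+1}$. Hence $A_t\subseteq A_{t+1}$, and strong connectivity makes the inclusion strict whenever $A_t\notin\{\emptyset,\mathcal L\}$.

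*Every epoch $n\ge n_0$ is clean or flagged.* If $n_0=1$, that epoch is clean because $x_1=x_0$. If $n_0\ge2$, some trusted neighborhood changes at time $T_{\rm f}\in((n_0-1)^2,n_0^2]$, so epoch $n_0$ is flagged. For the induction step there are three cases.

- If $A_{b_n}=\emptyset$, nobody anchors during epoch $n$. That epoch is unflagged, hence clean, and the next one is clean too.
- If $A_{b_n}=\mathcal L$, then $e_{(n+1)^2}=W^ne_0$, so the next epoch is clean.
- Otherwise $A_{b_n}\supsetneq A_{b_n-1}$, so the next epoch is flagged.

*Alarms stop.* All entries of $e_0$ are nonzero and $W^se_0\to0$. Thus there is a deterministic $n_*\ge L$ such that

$$
\big|[W^se_0]_j-e_0^j\big|>1/n\qquad\text{for all }j\in\mathcal L,\ n\ge n_*,\ s\ge n-1.
$$

Let $n\ge n_1\doteq\max\{n_0,n_*\}$. If epoch $n$ is flagged, the alarm reaches everyone within $L-1\le n-1$ steps, so $A_{b_n-1}=A_{b_n}=\mathcal L$. If it is unflagged, it is clean, and induction over its listening phase shows that (A1) never holds. In both cases nobody switches at time $b_n$, and trusted neighborhoods no longer change. Epoch $n+1$ is therefore clean and unflagged.

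It follows that no robot anchors from time $\tau\doteq(n_1+1)^2$ on. For some $s\ge0$ we have $e_t=W^{s+t-\tau}e_0$ for all $t\ge\tau$, so $\|e_t\|\le\|W^{t-\tau}e_0\|$. The bound on $\tau$ follows from $n_0\le\sqrt{T_{\rm f}}+1$, and $\mathbb E\tau<\infty$ by (1). ∎
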